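\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{\LARGE \bf The Size of Predictive Safe Sets: The optimal convergence exponent for incrementally stabilizable systems at almost every constraint level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the safe set of a Predictive Control Barrier Function (PCBF) grows with the horizon $N$. The system is nonlinear, $n$-dimensional and incrementally stabilizable. Its compact, possibly nonconvex, state and input constraints depend on a common level. For almost every level, the safe set misses a volume $O(N^{-1/(n-1)})$, exponentially small if $n=1$, of the states that can safely reach the terminal set, provided that this set is reachable from a neighbourhood of itself. We also replace the terminal set by a loop condition that uses only the stabilizability constants. This gives a lower semicontinuous barrier function whose safe set is exactly invariant and approaches the maximal safe invariant set at the same rate. The exponent is optimal: for each $n\ge2$, one Lipschitz system with polytopic constraints attains it, up to logarithms, at every level in an interval. Smoothness does not restore the exponential rate of linear systems. For $n\ge4$ and $\eta>0$, there is a $C^\infty$ system whose missing volume is at least $N^{-1/(n-2)-\eta}$ for large $N$, again at every level in an interval.
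\end{abstract}

\section{Introduction}
A safety filter keeps a system inside a control invariant subset of its constraints, and gives up every safe state that this subset leaves out. Since the maximal safe invariant set can rarely be computed, a common alternative is to define an invariant set implicitly through a finite prediction. Wabersich and Zeilinger \cite{WZ} showed that the optimal slack of a tightened model predictive control (MPC) problem is a Control Barrier Function (CBF), called a \emph{Predictive Control Barrier Function (PCBF)}. Huang, Wang, Margellos and Goulart \cite{HWMG} removed the tightening and observed nearly maximal safe sets in examples. They left open how to guarantee, quantitatively, the size of the safe set relative to the maximal one.

For linear systems with convex constraints the answer is known. Under an interior condition on the terminal set, the $N$-step feasible sets converge exponentially to the maximal invariant set \cite{CG,LO}. The proofs use convexity throughout. For nonlinear systems the feasible sets increase with $N$, see e.g.\ \cite{DN}, but we know of no general rate. Abstraction and interval methods \cite{Tab,LL} do give approximation guarantees, in terms of the resolution of a state-space grid. The count that underlies them suggests that a state which is safe with margin $\varepsilon$ needs a horizon of order $\varepsilon^{-n}$, the number of grid cells.

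In this work we show that, for incrementally stabilizable systems and almost every constraint level, the correct exponent is $n-1$. A trajectory with margin $\varepsilon$ either reaches a state with a larger margin or stays in a shell of volume $O(\varepsilon)$. Only $O(\varepsilon^{1-n})$ cells fit in that shell, so a longer trajectory can be shortened or closed into a loop.

One might hope that slow convergence occurs only at exceptional levels, as Sard's theorem suggests, or only for nonsmooth dynamics. We disprove both. The difficulty is that a controller can normally use a small margin to obtain a larger one, so that margins grow geometrically. Our smooth example repeatedly magnifies any gain in margin and turns it into a constraint violation.

Our loop condition builds on generalized and periodic terminal constraints \cite{FT,KMA20}, on the eventually periodic inputs that \cite{ALOT} uses for linear systems, and on the use of recurrence in place of invariance \cite{LM}. The smooth example stores stacks in real numbers as in \cite{Moore,SS}. The link between small perturbations and bounded memory appears in \cite{AB}.

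\textit{Contributions:} We prove the following for incrementally stabilizable systems with compact constraints.
\begin{itemize}
\item A loop condition yields a lower semicontinuous PCBF with no precomputed terminal set (Theorem~\ref{thm:cbf}).
\item At almost every joint level of the state and input constraints, its safe set misses a volume $O(N^{-1/(n-1)})$ of the maximal safe invariant set, for $n\ge2$. Under an interior condition, the safe set of \cite{HWMG} approaches its own limit at the same rate (Theorem~\ref{thm:rate}). If the limit is Lipschitz in the level, convergence is exponential (Theorem~\ref{thm:exp}).
\item The exponent $1/(n-1)$ is optimal for Lipschitz dynamics with polytopic constraints (Theorem~\ref{thm:lip}). For $C^\infty$ dynamics and $n\ge4$, no exponent above $1/(n-2)$ is possible (Theorem~\ref{thm:smooth}).
\end{itemize}

\textit{Outline:} Section II states the assumptions. Section III gives the two formulations and the upper bounds. Section IV constructs the slowly converging systems, and Section V lists what remains open.

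\textit{Notation:} We write $\|\cdot\|$ for the maximum norm, $B_e$ for its closed ball of radius $e$ about the origin, $|x|_E$ for the distance from $x$ to a set $E$, and $\vol$ for Lebesgue measure. Points are \emph{$s$-separated} if their mutual distances exceed $s$.

\section{Preliminaries}
\subsection{Problem formulation}
Let $f:\R^n\times\R^{n_u}\to\R^n$ be continuous, and consider
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t).
\end{equation}
The constraints at \emph{level} $\delta$ are
\[
\X_\delta=\{x:c(x)\le\delta\},\qquad \U_\delta=\{u:d(u)\le\delta\},
\]
where $c$ and $d$ are continuous with compact sublevel sets. For example, $\delta$ may scale two given polytopes. We put $g(x,u)=\max\{c(x),d(u)\}$ and fix a range of levels $[a,b]$.

A trajectory of length $q\le\infty$ is \emph{$\delta$-admissible} if $g(x_i,u_i)\le\delta$ for all $i<q$. A set $E$ is \emph{invariant at level $\delta$} if each $x\in E$ has an input with $g(x,u)\le\delta$ and $f(x,u)\in E$. The \emph{maximal safe invariant set} $K(\delta)$ consists of the initial states of infinite $\delta$-admissible trajectories. It is compact.

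\begin{assumption}[Incremental stabilizability]\label{as:stab}
There are an integer $p\ge1$ and constants $L\ge1$, $r>0$ with the following property. For every $b$-admissible trajectory $(x_i,u_i)$ of length $p$ and every $y_0$ with $\|y_0-x_0\|\le e\le r$, some trajectory $(y_i,v_i)$ from $y_0$ satisfies
\[
g(y_i,v_i)\le g(x_i,u_i)+Le\ \ (i<p),\qquad \|y_p-x_p\|\le e/2 .
\]
\end{assumption}

For locally Lipschitz $c$ and $d$, this follows from the local incremental stabilizability used in robust nonlinear MPC \cite{KMA18}. It then holds for every stabilizable linear system, and for both examples of \cite{HWMG}, the second of which is feedback linearizable.

The next assumption is needed only when a fixed terminal set is used. Its second part is the interior condition of \cite{LO}.

\begin{assumption}[Terminal set]\label{as:term}
The set $\X_f$ is nonempty, compact and invariant at level $a$. Every point of $\X_f+B_r$ can be steered into $\X_f$ by an $a$-admissible trajectory of length at most $N_0$.
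\end{assumption}

For $\delta\ge a$, let $R(\delta)\subseteq K(\delta)$ be the set of states that can be steered into $\X_f$ by a finite $\delta$-admissible trajectory. It is a countable union of compact sets.

\subsection{Barrier functions}
\begin{definition}\label{def:cbf}
A lower semicontinuous $V:\R^n\to[0,\infty]$ is a \emph{CBF at level $\delta$} if $\{V=0\}\subseteq\X_\delta$ and every $x$ with $V(x)<\infty$ has an input $u\in\U_\delta$ with $V(f(x,u))\le V(x)$.
\end{definition}

The zero set of such a function is compact and invariant. The definition in \cite{HWMG} also asks for continuity, which invariance does not require and which we do not claim.

\subsection{Tracking and covering results}
\begin{lemma}\label{lem:track}
Under Assumption~\ref{as:stab}, let $(x_i,u_i)$ be $b$-admissible, with length infinite or a multiple of $p$, and let $\|y_0-x_0\|\le e\le r$. Then some trajectory from $y_0$ satisfies $g(y_i,v_i)\le g(x_i,u_i)+Le$ and $\|y_{jp}-x_{jp}\|\le2^{-j}e$ throughout.
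\end{lemma}
\textit{Proof.} Apply the assumption to successive blocks of $p$ steps. \qed

We say that $(y_i,v_i)$ \emph{tracks} $(x_i,u_i)$. The second tool is a form of the Hardy--Littlewood maximal inequality.

\begin{lemma}\label{lem:max}
Let $v:[a,b]\to\R$ be nondecreasing and $\lambda>0$. The set of $\delta$ such that $v(\delta)-v(\delta-t)>\lambda t$ for some $t\in(0,\delta-a]$ has outer measure at most $5(v(b)-v(a))/\lambda$.
\end{lemma}
\textit{Proof.} The corresponding intervals $[\delta-t,\delta]$ cover the set. By Vitali's covering lemma, so do the fivefold dilates of a disjoint subfamily. That subfamily has total length at most $(v(b)-v(a))/\lambda$. \qed

\section{Safe MPC}
For $\delta\in[a,b]$ and a set $\T$, consider
\begin{equation}\label{eq:mpc}
\begin{split}
V_N(x)=\min_{\tau,u_i,\xi_i}\ &\sum_{i=0}^{\tau-1}\xi_i\\
\text{s.t. }&0\le\tau\le N,\quad x_0=x,\quad x_\tau\in\T,\\
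&x_{i+1}=f(x_i,u_i),\quad u_i\in\U_\delta,\\
&c(x_i)\le\delta+\xi_i,\quad \xi_i\ge0\quad(i<\tau),
\end{split}
\end{equation}
with $V_N(x)=\infty$ if the problem is infeasible. The \emph{predictive safe set} is $S_N(\delta)=\{V_N=0\}$. We study two choices of $\T$.

\textit{(F) Fixed terminal set.} Here $\T=\X_f$. A plan can be continued inside $\X_f$ at no cost, so $V_N$ is the value function of \cite{HWMG}.

\textit{(L) Loop condition.} A \emph{loop} is a trajectory of length $q\in\{p,2p,\dots\}$ for which some $e\in[0,r]$ satisfies
\begin{equation}\label{eq:loop}
\|x_q-x_0\|\le e,\qquad g(x_i,u_i)+2Le\le\delta\quad(i<q).
\end{equation}
Here $\T$ is the set of initial states of loops of length at most $N$. This set is never computed: the loop and $e$ are further decision variables in \eqref{eq:mpc}, with one finite-dimensional program for each pair $(\tau,q)$.

Throughout this section Assumption~\ref{as:stab} holds, and in case (F) so does Assumption~\ref{as:term}. In case (L) we set $N_0=0$. To treat both cases together, let
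\[
Y(\delta)=R(\delta)\ \text{ in (F)},\qquad Y(\delta)=K(\delta)\ \text{ in (L)}.
\]
For $\delta\ge a$, the set $Y(\delta)$ is invariant at level $\delta$ and increases with $\delta$.

\subsection{Barrier property of the MPC formulation}
A loop need not close exactly. The factor $2$ in \eqref{eq:loop} ensures that it can always be followed by another one.

\begin{lemma}\label{lem:renew}
The endpoint of a loop is the initial state of a loop of the same length.
\end{lemma}
\textit{Proof.} Track the loop from $y_0=x_q$. Then $\|y_q-y_0\|=\|y_q-x_q\|\le e/2$, and
\[
g(y_i,v_i)+2L(e/2)\le g(x_i,u_i)+2Le\le\delta .
\]
Thus \eqref{eq:loop} holds with $e/2$. \qed

\begin{theorem}\label{thm:cbf}
Let Assumption~\ref{as:stab} hold, and also Assumption~\ref{as:term} in case (F). For all $N$ and $\delta\in[a,b]$, the function $V_N$ is a CBF at level $\delta$. Wherever it is finite, some $u\in\U_\delta$ gives
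\begin{equation}\label{eq:decr}
V_N(f(x,u))\le V_N(x)-\max\{0,c(x)-\delta\}.
\end{equation}
Moreover, $S_N(\delta)\subseteq S_{N+1}(\delta)\subseteq Y(\delta)$.
\end{theorem}
\textit{Proof.} The set $\T$ is a compact subset of $\X_\delta$; in case (L) it is a finite union of projections of compact sets. For each $\tau$, eliminating the states and slacks leaves a continuous cost, a compact set of inputs and a closed constraint. Hence the minimum is attained when finite, and $V_N$ is lower semicontinuous. Clearly $V_N(x)=0$ implies $x\in\X_\delta$.

If an optimal plan has $\tau\ge1$, apply its first input and keep the rest of the plan. This gives \eqref{eq:decr}. If $\tau=0$, then $x\in\T$. In case (F), choose an input that keeps the state in $\X_f$. In case (L), apply the first input of a loop, whose remainder leads into $\T$ at no cost by Lemma~\ref{lem:renew}. Either way $V_N(f(x,u))=0$.

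The inclusion $S_N(\delta)\subseteq K(\delta)$ follows from invariance, and the other inclusions follow from the definitions. \qed

\subsection{Convergence of the safe set}
We measure the volume lost by tightening the constraints through
\[
M(\delta)=\sup_{0<t\le\delta-a}\frac{\vol\big(Y(\delta)\setminus Y(\delta-t)\big)}{t},
\]
and we put $\varepsilon_0=\min\{2Lr,(\delta-a)/4\}$.

\begin{lemma}\label{lem:thick}
If $\delta\in[a,b]$ and $0\le e\le r$, then $Y(\delta)+B_e\subseteq Y(\delta+Le)$.
\end{lemma}
\textit{Proof.} Track an infinite $\delta$-admissible trajectory. This settles (L). In case (F), choose a trajectory that eventually stays in $\X_f$. The tracking trajectory then enters $\X_f+B_r$, where Assumption~\ref{as:term} applies. \qed

In the next two lemmas, $\delta\in(a,b]$, $0<\varepsilon\le\varepsilon_0$ and $s=\varepsilon/(4L)$. Note that $2s\le r$.

\begin{lemma}\label{lem:pack}
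An $s$-separated subset of $Y(\delta-\varepsilon)$ has at most
\[
P'(\varepsilon)=\vol(\X_b)(4L)^n\varepsilon^{-n}
\]
points. If it is disjoint from $Y(\delta-3\varepsilon)$, it has at most
\[
P(\varepsilon)=4M(\delta)(4L)^n\varepsilon^{1-n}
\]
points.
\end{lemma}
\textit{Proof.} The cubes of radius $s/2$ about the points are disjoint and have volume $s^n$. By Lemma~\ref{lem:thick} they lie in $Y(\delta)\subseteq\X_b$, which gives the first bound. By the same lemma, a cube that meets $Y(\delta-4\varepsilon)$ has its centre in $Y(\delta-3\varepsilon)$. In the second situation all cubes therefore lie in $Y(\delta)\setminus Y(\delta-4\varepsilon)$, whose volume is at most $4\varepsilon M(\delta)$. \qed

\begin{lemma}[Doubling the margin]\label{lem:double}
Let $x\in Y(\delta-\varepsilon)$.
\begin{enumerate}
\item[(i)] If $M(\delta)<\infty$, some $\delta$-admissible trajectory from $x$ of length at most $pP(\varepsilon)$ ends in $Y(\delta-2\varepsilon)$ or, in case (L), at the initial state of a loop of length at most $pP(\varepsilon)$.
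\item[(ii)] We have $x\in S_N(\delta)$ for $N=N_0+p\lfloor P'(\varepsilon)\rfloor$.
\end{enumerate}
\end{lemma}
\textit{Proof.} \emph{Case (L).} Take an infinite $(\delta-\varepsilon)$-admissible trajectory from $x$, and let $J=\lfloor P(\varepsilon)\rfloor$. By Lemma~\ref{lem:pack}, either one of $x_0,x_p,\dots,x_{Jp}$ lies in $Y(\delta-3\varepsilon)$, or two of them are within distance $s$. In the latter event the piece between them is a loop with $e=s$, since $2Ls<\varepsilon$. This proves (i). For $J=\lfloor P'(\varepsilon)\rfloor$ the latter event always occurs, which proves (ii).

\emph{Case (F).} Let $Z=Y(\delta-3\varepsilon)$ for (i), and $Z=\X_f$ for (ii). In both cases $Z$ contains $\X_f$ and is invariant at level $\delta-\varepsilon$. Hence there are an infinite $(\delta-\varepsilon)$-admissible trajectory from $x$ and a time $T$ with
\[
x_t\in Y(\delta-\varepsilon)\setminus Z\ \ (t<T),\qquad x_t\in Z\ \ (t\ge T).
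\]
We shorten it by skipping its near returns. Put $t_0=0$. While $t_j<T$, let $\tau_j$ be the last time before $T$ with $\|x_{\tau_j}-x_{t_j}\|\le s$, and put $t_{j+1}=\tau_j+p$. The process stops at some $t_J\ge T$. By the choice of $\tau_j$, the states $x_{t_0},\dots,x_{t_{J-1}}$ are $s$-separated. Thus $J\le P(\varepsilon)$ in (i), and $J\le P'(\varepsilon)$ in (ii).

Start at $y^0=x$, and suppose that we have reached a state $y^j$ within $s$ of $x_{t_j}$. It is within $2s\le r$ of $x_{\tau_j}$. Assumption~\ref{as:stab} gives $p$ steps, at level at most $\delta-\varepsilon+2Ls<\delta$, to a state $y^{j+1}$ within $s$ of $x_{t_{j+1}}$. After $pJ$ steps we are in $Z+B_s$. Lemma~\ref{lem:thick} now gives (i), and Assumption~\ref{as:term} gives (ii). \qed

Part (ii) is the grid count $\varepsilon^{-n}$, and it holds at every level. We use it only after the margin has been raised to a constant.

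\begin{theorem}\label{thm:rate}
Let Assumption~\ref{as:stab} hold, and also Assumption~\ref{as:term} in case (F). For every $M>0$, we have $M(\delta)\le M$ for all $\delta\in(a,b]$ outside a set of measure at most $5\vol(\X_b)/M$. For such $\delta$, put
\[
N_1=N_0+p\vol(\X_b)(8L/\varepsilon_0)^n,\qquad \Theta=8pM(4L)^n .
\]
If $n\ge2$ and $0<\varepsilon\le\varepsilon_0$, then
\begin{equation}\label{eq:margin}
N\ge N_1+\Theta\varepsilon^{1-n}\ \Longrightarrow\ Y(\delta-\varepsilon)\subseteq S_N(\delta).
\end{equation}
Consequently, for $N\ge N_1+\Theta\varepsilon_0^{1-n}$,
\begin{equation}\label{eq:rate}
\vol\big(Y(\delta)\setminus S_N(\delta)\big)\le M\Big(\frac{\Theta}{N-N_1}\Big)^{1/(n-1)} .
\end{equation}
In particular, the missing volume is $O(N^{-1/(n-1)})$ for almost every $\delta$. If $n=1$, then \eqref{eq:margin} holds with $\log_2(\varepsilon_0/\varepsilon)$ in place of $\varepsilon^{1-n}$, and the missing volume decays exponentially.
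\end{theorem}
\textit{Proof.} The first claim is Lemma~\ref{lem:max} for $v(\delta)=\vol Y(\delta)$. Letting $M\to\infty$ shows that $M(\delta)$ is finite almost everywhere.

Let $x\in Y(\delta-\varepsilon)$, and let $J$ be the largest integer with $2^J\varepsilon\le\varepsilon_0$. Apply Lemma~\ref{lem:double}(i) successively with margins $\varepsilon,2\varepsilon,\dots,2^{J-1}\varepsilon$, stopping if a loop is found. If none is found, finish by applying part (ii) with margin $2^J\varepsilon>\varepsilon_0/2$. The concatenated trajectory is $\delta$-admissible. Its length, and that of the final loop in case (L), are at most
\[
N_1+p\sum_{j<J}P(2^j\varepsilon)\le N_1+\frac{\Theta}{2}\,\varepsilon^{1-n}\sum_{j<J}2^{j(1-n)} .
\]
The last sum is at most $2$ if $n\ge2$, and equals $J\le\log_2(\varepsilon_0/\varepsilon)$ if $n=1$. This proves the inclusions. They bound the missing volume by $M\varepsilon$, and we choose the smallest $\varepsilon$ that $N$ allows. \qed

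\textbf{Remarks.} For the formulation of \cite{HWMG}, $n\ge2$ and almost every level, the theorem gives
\[
\vol(K\setminus S_N)=\vol(K\setminus R)+O(N^{-1/(n-1)}).
\]
The first term counts safe states that cannot reach $\X_f$, and no horizon reduces it. The loop condition removes this term.

Exceptional levels do occur. Let $f(x,u)=\Omega x+u$, where $\Omega$ rotates the plane by an irrational multiple of $\pi$, and let $c(x)=\|x\|_2$ and $d(u)=1+\|u\|_2$. At level $1$, every loop has zero inputs and $e=0$. Hence $S_N(1)=\{0\}$ in case (L) for all $N\ge p$, whereas $K(1)$ is the unit disc.

\subsection{Exponential convergence}
The linear rate survives when the limit set depends regularly on the level.

\begin{theorem}\label{thm:exp}
Under the assumptions of Theorem~\ref{thm:cbf}, let $a\le\delta-\eta<\delta\le b$ and $H\ge1$. Suppose that
\[
Y(\delta')\subseteq Y(\delta'')+B_{H(\delta'-\delta'')}
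\]
whenever $\delta-\eta\le\delta''\le\delta'\le\delta$. Then $Y(\delta-\varepsilon)\subseteq S_N(\delta)$ for some $N=O(\log(1/\varepsilon))$ as $\varepsilon\to0$. If $Y(\delta)\ne\emptyset$, its Hausdorff distance from $S_N(\delta)$ decays exponentially.
\end{theorem}
\textit{Proof.} Let $\varepsilon\le\varepsilon_1=\min\{\varepsilon_0,\eta\}/2$, $x\in Y(\delta-\varepsilon)$ and $t=\varepsilon/(LH)$. Some point of $Y(\delta-\varepsilon-t)$ is within $\varepsilon/L\le r$ of $x$. Take a $(\delta-\varepsilon-t)$-admissible trajectory from that point which stays in this set, and track it from $x$ for $jp$ steps, where $j=\lceil\log_2(2LH)\rceil$. The result is $\delta$-admissible and, by Lemma~\ref{lem:thick}, ends in $Y(\delta-\varepsilon-t/2)$.

The margin thus grows by the factor $1+1/(2LH)$ every $jp$ steps. Once it exceeds $\varepsilon_1$, apply Lemma~\ref{lem:double}(ii) with $\varepsilon_1$. The last claim follows from $Y(\delta)\subseteq Y(\delta-\varepsilon)+B_{H\varepsilon}$. \qed

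\section{Worst-Case Examples}
Both examples are fully actuated and have polytopic constraints. Write $x=(w,z)\in\R\times\R^{n-1}$, and take
\begin{equation}\label{eq:ex}
\begin{gathered}
f(x,u)=F(x)+u,\qquad F(x)=(2\ell(x),G(x)),\\
c(x)=\|x\|,\qquad d(u)=\|u\|_1,\qquad \X_f=\{0\},
\end{gathered}
\end{equation}
with $[a,b]=[\frac12,3]$. The map $F$ will be globally Lipschitz, and equal to $(2w,z)$ unless $z\in Q=[\frac1{2n},\frac1n]^{n-1}$. Assumption~\ref{as:stab} then holds with $p=1$ and $v_0=u_0+F(x_0)-F(y_0)$. Assumption~\ref{as:term} holds for small $r$ with $u=-F(x)$.

Let $S_N^{\rm F}$ and $S_N^{\rm L}$ be the safe sets of the two formulations, and put
\[
\Delta_N(\delta)=\vol\big(R(\delta)\setminus(S_N^{\rm F}(\delta)\cup S_N^{\rm L}(\delta))\big).
\]
This is a lower bound for the left side of \eqref{eq:rate} in both cases. From now on $\delta\in[1,2]$, and $\gamma$ denotes positive constants independent of $\delta$, $N$ and the scale $j$.

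Call a $\delta$-admissible trajectory \emph{safe} if its endpoint also lies in $\X_\delta$. By Lemma~\ref{lem:renew}, each state of $S_N^{\rm F}\cup S_N^{\rm L}$ starts a safe trajectory of length at most $2N$ that reaches the origin or contains a loop. Since $L\ge1$, a loop starting at $(w,z)$ has
\begin{equation}\label{eq:e}
e\le(\delta-w)/2 .
\end{equation}

\begin{lemma}\label{lem:conf}
Consider \eqref{eq:ex}, and write $(w^+,z^+)=f(x,u)$.
\begin{enumerate}
\item[(i)] A safe step from $x$ satisfies, with $\mu=\delta-\ell(x)$,
\[
0\le\delta-w^+\le2\mu,\qquad \|z^+-G(x)\|\le2\mu .
\]
\item[(ii)] If $0\le\ell(x)\le\delta$, the \emph{nominal input} $(-\ell(x),0)$ lies in $\U_\delta$ and leads to $(\ell(x),G(x))$.
\item[(iii)] If $z^*\in Q$ and $F(w,z^*)=(2w,z^*)$ for all $w$, then $(w,z^*)\in R(\delta)$ for $0\le w<\delta$.
\end{enumerate}
\end{lemma}
\textit{Proof.} Write $u=(u_w,u_z)$. Since $u_w\ge-\delta+\|u_z\|_1$,
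\[
\delta\ge w^+=2\ell(x)+u_w\ge\delta-2\mu+\|u_z\|_1 ,
\]
which gives (i). Part (ii) is immediate. For (iii), the input $(-\min\{2w,\delta\},0)$ doubles $\delta-w$ at each step until it brings $w$ to $0$. The input $(0,-z^*)$ then leads to the origin. \qed

\subsection{Lipschitz Example}
\begin{theorem}\label{thm:lip}
For every $n\ge2$ there is a Lipschitz map $F$ such that system \eqref{eq:ex} satisfies
\[
\Delta_N(\delta)\ge\gamma N^{-1/(n-1)}(\log N)^{-4}
\]
for all $\delta\in[1,2]$ and all sufficiently large $N$.
\end{theorem}
\textit{Proof.} Choose disjoint open boxes $Q_{j,o}\subset Q$, for $j\ge1$ and $o\in\{0,1,2,3\}$, with one side proportional to $j^{-2}$ and all other sides equal to $1/(2n)$. Let $j$ be large and $h=2^{-j}$. In $Q_{j,o}$ place a rectangular grid of spacing $8h$ with
\[
m_j\ge\gamma_0j^{-2}h^{1-n}
\]
points, whose $3h$-neighbourhoods lie in the box. Here $\gamma_0>0$ is fixed. Number the points $z_1,\dots,z_{m_j}$ in serpentine order, so that consecutive points are neighbours. For $\lambda\in(4\Z+o)h$, define the cells
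\[
E_{\lambda,i}=[\lambda-h,\lambda+h]\times(z_i+B_{2h}).
\]
Summing over all large $j$, all $o$ and $\lambda$, and all $i<m_j$, put
\begin{multline*}
F(x)=(2w,z)\\
+\sum\max\{0,1-|x|_{E_{\lambda,i}}/h\}\,(2\lambda-2w,\ z_{i+1}-z).
\end{multline*}
On the support of a summand, its vector factor has norm at most $11h$. Each summand is therefore $13$-Lipschitz. At most one is nonzero at any point, so $F$ is Lipschitz. On $E_{\lambda,i}$ with $i<m_j$, we have $\ell=\lambda$ and $G=z_{i+1}$.

Given $\delta$ and $j$, choose $o$ and $\lambda$ with $\delta-h\le\lambda<\delta$. By Lemma~\ref{lem:conf}(i), every safe step from $E_{\lambda,i}$ with $i<m_j$ ends in $E_{\lambda,i+1}$. Let $W_j$ consist of the points with $w\le\lambda$ in the cells with $i\le m_j/2$. Nominal inputs take $W_j$ to $(\lambda,z_{m_j})$, so $W_j\subseteq R(\delta)$ by Lemma~\ref{lem:conf}(iii).

If $m_j\ge4N$, a safe trajectory of length at most $2N$ from $W_j$ visits successive cells and so misses the origin. Distinct cells along it are at least $4h$ apart, whereas \eqref{eq:e} gives $e\le h$. Hence it contains no loop, and
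\[
\Delta_N(\delta)\ge\vol W_j=\lfloor m_j/2\rfloor h(4h)^{n-1}\ge\gamma j^{-2}2^{-j}.
\]
Take the least $j$ with $\gamma_0j^{-2}2^{j(n-1)}\ge4N$. Then $j=O(\log N)$ and $2^j=O((Nj^2)^{1/(n-1)})$, which gives the claim. \qed

\subsection{Smooth Example}
The preceding map has structure at every scale. A smooth map must generate such structure by iteration.

\begin{theorem}\label{thm:smooth}
For every $n\ge4$ and $\eta>0$ there is a Lipschitz map $F\in C^\infty$ such that system \eqref{eq:ex} satisfies
\[
\Delta_N(\delta)\ge N^{-1/(n-2)-\eta}
\]
for all $\delta\in[1,2]$ and all sufficiently large $N$.
\end{theorem}

The variable $z$ will run a counter that must overflow before the state can leave. By Lemma~\ref{lem:conf}(i), the controller can disturb the counter only in proportion to the margin $\delta-w$. It can, however, double this margin at each step. We prevent this growth by testing the distant digits of $w$ before each increment.

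\textit{Registers.} Let $C\ge2$ be an integer, to be chosen from $n$ and $\eta$, and put
\[
k=n-2,\qquad D=2^{4n+1},\qquad A=2^{8n+11}C .
\]
There are registers $s_1,\dots,s_k\in[-2,2]$ and $s_0\in\R/4\Z$, where we regard $[-1,1]$ as an arc of the circle. The symbols are the \emph{digits} $0,\dots,C-1$ and the \emph{keys}, which are the $16D$ multiples of $1/(4D)$ in $\R/4\Z$.

Give each symbol $\sigma$ an affine map $\phi_\sigma$, of slope $1/(8C)$ for digits and $1/(128D)$ for keys. Choose these maps so that the intervals $I_\sigma=\phi_\sigma([-1,1])$ are disjoint, and lie in $[\frac12,1]$ for digits and in $[-1,-\frac12]$ for keys. Put $I_\emptyset=[-\frac14,\frac14]$. A register \emph{holds the word} $\sigma_1\cdots\sigma_l$, with \emph{top} $\sigma_1$ and \emph{residual} $\rho$, if its value is
\[
\phi_{\sigma_1}\circ\dots\circ\phi_{\sigma_l}(\rho),\qquad \rho\in I_\emptyset .
\]
The word may be empty. It is unique because the intervals are disjoint. To \emph{move} the top $\sigma$ of $s$ to $s'$ means to set $s\leftarrow\phi_\sigma^{-1}(s)$ and $s'\leftarrow\phi_\sigma(s')$. This preserves both residuals, even if the symbol is changed on the way.

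\textit{Program.} A \emph{mode} consists of an instruction label and a carry bit. One instruction is executed per time step, and it is repeated until it says otherwise.
\begin{enumerate}
\item[$1$.] Set $s_0\leftarrow\Gamma w \bmod 4$, with $\Gamma$ defined below. Go to $2$.
\item[$2$.] If the top of $s_1$ is a key, move it to $s_2$ and set $s_0\leftarrow As_0$. Otherwise go to $3$.
\item[$3$.] If the top of $s_2$ is a key, move it to $s_1$ and set $s_0\leftarrow Ds_0$. We call this a \emph{test step}. Otherwise set $s_0\leftarrow0$, set the carry to $1$, and go to $4_1$.
\item[$4_i$.] If $s_i$ is nonempty, move its top to $s_0$. If that symbol is a digit, add the carry to it modulo $C$ and update the carry. If $s_i$ is empty, set $s_i\leftarrow0$ and go to $5_i$.
\item[$5_i$.] If $s_0$ is nonempty, move its top to $s_i$. Otherwise go to $4_{i+1}$ if $i<k$; if $i=k$, go to $1$ when the carry is $0$, and halt when it is $1$.
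\end{enumerate}
A \emph{sweep} runs from instruction $1$ to the end of $5_k$. It restores the keys and adds one to the base-$C$ number formed by the digits of $s_1,\dots,s_k$. The program halts when this number overflows.

\textit{The map $F$.} For each mode, embed the solid torus $(\R/4\Z)\times[-2,2]^k$ smoothly in the interior of $Q$, with disjoint images. These tori have dimension $n-1$, so the registers are coordinates for $z$ on each of them. By compactness there is $\Lambda\ge1$ with the following property. If $|s_1|,\dots,|s_k|\le1$, a displacement of $z$ of sufficiently small size $\theta$ preserves the mode and changes each register by at most $\Lambda\theta$. Put $\Gamma=5\Lambda$, and fix $z^*\in Q$ outside the tori.

In each mode, restrict $s_1,\dots,s_k$ to $[-1,1]$, and also $s_0$ in instructions $4_i$ and $5_i$. Restrict the register that the instruction inspects, if there is one, to a single interval $I_\sigma$ or $I_\emptyset$. This gives finitely many disjoint compact sets of values of $z$. Near each of them, the instruction is one smooth formula in $(w,z)$. Let $G$ be the point that encodes its result, or $z^*$ if it halts. Let $\ell=w$, except in a test step with key $\alpha$, where
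\[
\ell=w+\psi(s_0-\alpha).
\]
Here $\psi:\R/4\Z\to[0,5]$ is smooth, vanishes within distance $1/(4D)$ of $0$, and equals $5$ at distance $1/(2D)$ or more.

Join these formulas to $(2w,z)$ by smooth cutoffs in $z$ with disjoint supports inside the tori. The resulting $F$ is smooth. It is Lipschitz, because $F-(2w,z)$ is compactly supported in $z$ and periodic in $w$. It does not depend on $\delta$ or $N$.

\textit{Initial states.} Fix $\delta$ and a large integer $j$, and put
\[
\varepsilon=(AD)^{-j},\qquad T=4nj .
\]
For $0\le i<j$, let $\alpha_i$ be a key within $1/(8D)$ of $A^jD^i\Gamma\delta \bmod 4$. Let $W_j$ be the set of states at instruction $1$, with carry $0$, such that:
\begin{itemize}
\item $\delta-\varepsilon/(8\Gamma)\le w<\delta$, and $s_0$ is arbitrary;
\item each of $s_2,\dots,s_k$ holds $j$ digits, and $s_1$ holds the keys $\alpha_{j-1}\cdots\alpha_0$ followed by $j$ digits;
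\item the digits form a number below $C^{kj}/2$, and the residuals lie in $[-\frac18,\frac18]$.
\end{itemize}
A \emph{configuration} consists of the mode and the words of $s_1,\dots,s_k$, together with the word of $s_0$ in instructions $4_i$ and $5_i$. The program acts deterministically on configurations, and we call the resulting sequence the \emph{ideal run}. From $W_j$ it halts after more than $C^{kj}/2$ sweeps, each of length $2nj+2n-1\le T$. In each sweep the test steps read $\alpha_0,\dots,\alpha_{j-1}$ in this order.

\begin{lemma}\label{lem:run}
For large $j$, uniformly in $\delta$, every safe trajectory from $W_j$ follows the ideal run up to the halting step. Meanwhile $\delta-w\le4^T\varepsilon$, and all residuals lie in $[-\frac3{16},\frac3{16}]$.
\end{lemma}
\textit{Proof.} We use induction over sweeps, with the additional hypothesis that the margin $\mu_0=\delta-w$ at the start of each sweep is at most $2^T\varepsilon$. This holds on $W_j$. Number the steps of a sweep $t=0,1,\dots$.

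\emph{The words are preserved.} Since $\ell\ge w$, Lemma~\ref{lem:conf}(i) shows that the margin before step $t$ is at most $2^t\mu_0$. The input at this step therefore changes each register, relative to the result of the instruction, by at most
\begin{equation}\label{eq:noise}
2\Lambda2^t\mu_0\le2\Lambda4^T\varepsilon .
\end{equation}
No word contains more than $j$ digits and $j$ keys. Hence a residual changes by at most
\begin{equation}\label{eq:res}
2\Lambda4^T\varepsilon\,(8C)^j(128D)^j=2\Lambda2^{-j}.
\end{equation}
Every register is reset to $0$ at a fixed position in each sweep. Its residual is thus at most $\frac18+2\Lambda(T+1)2^{-j}\le\frac3{16}$ in absolute value. Step by step, each instruction therefore reads the correct symbol, and the sweep follows the ideal run.

\emph{The tests bound the margin.} We show that a trajectory which completes the sweep must have had $\mu_0\le\varepsilon$. The next sweep then starts with margin at most $2^T\varepsilon$, which closes the induction.

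Steps $1,\dots,2j$ multiply $s_0$ by $A$ ($j$ times), by $1$ (once), and by $D$ ($j-1$ times). Let $\Pi_t$ be the product of these factors up to step $t$, with $\Pi_0=1$, and note that $\Pi_t\ge4^t$. Let $\nu_t$ be the change of $s_0$ caused by the input at step $t$. After step $t\le2j$ we have $s_0=\Pi_t\Gamma\delta+e_t \bmod 4$, where $e_t$ is the real number
\[
e_t=\Pi_t\Big(-\Gamma\mu_0+\sum_{i=0}^t\nu_i/\Pi_i\Big).
\]
By \eqref{eq:noise}, the sum is at most $4\Lambda\mu_0$ in absolute value. Since $\Gamma=5\Lambda$, the inputs cannot cancel the first term:
\begin{equation}\label{eq:two}
\Lambda\mu_0\Pi_t\le|e_t|\le9\Lambda\mu_0\Pi_t .
\end{equation}

The test steps inspect $s_0$ after steps $t=j+1,\dots,2j$, when $\Pi_t=A^jD^{t-j-1}$. A safe step requires $\ell\le\delta$, and hence $\psi<5$. By the choice of the keys, each of these $e_t$ is then within $1/(2D)+1/(8D)<1/D$ of $4\Z$.

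At the first test, \eqref{eq:two} gives
\[
|e_{j+1}|\le9\Lambda2^T\varepsilon A^j=9\Lambda2^{-j}\le2 .
\]
If $|e_t|\le2$ at a test, it follows that $|e_t|\le1/D$. For $t<2j$ this gives $|e_{t+1}|\le1+|\nu_{t+1}|\le2$. By induction, $|e_{2j}|\le1/D$. The lower bound in \eqref{eq:two} now reads $\Lambda\mu_0A^jD^{j-1}\le1/D$, so $\mu_0\le\varepsilon$. \qed

\textit{Proof of Theorem~\ref{thm:smooth}.} Apply nominal inputs from $W_j$. As long as $\psi=0$ at the tests, $w$ stays constant and all $\nu_t$ vanish. At each test we then have
\[
|e_t|\le\Gamma\mu_0A^jD^{j-1}\le1/(8D),
\]
so $s_0$ is within $1/(4D)$ of the key, and indeed $\psi=0$. The trajectory is safe and reaches $(w,z^*)$ when the program halts. By Lemma~\ref{lem:conf}(iii), $W_j\subseteq R(\delta)$.

Now suppose $C^{kj}\ge4N$. By Lemma~\ref{lem:run}, a safe trajectory of length at most $2N$ from $W_j$ follows the ideal run without halting, and so misses the origin. Its configurations are distinct, since the ideal run is deterministic and eventually halts.

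If it contained a loop, the two ends would be within $4^T\varepsilon/2$ of each other by \eqref{eq:e}. As in \eqref{eq:res}, such a displacement preserves the mode and changes residuals by at most $\Lambda2^{-j}\le\frac1{16}$. The two ends would then have the same configuration, a contradiction. Hence $\Delta_N(\delta)\ge\vol W_j$.

There are at least $C^{kj}/2$ choices of digits, and the Jacobian of the embedding is bounded below. Therefore
\[
\vol W_j\ge\gamma\,\varepsilon\,C^{kj}(8C)^{-kj}(128D)^{-j}=\gamma(\beta C)^{-j},
\]
where $\beta=2^{8n+3k+18}D^2$ depends only on $n$. The least $j$ with $C^{kj}\ge4N$ satisfies $C^j\le C(4N)^{1/k}$, which gives
\[
\Delta_N(\delta)\ge\gamma N^{-(1+\log\beta/\log C)/k}.
\]
Choosing $C$ with $\log\beta/(k\log C)\le\eta/2$ proves the theorem. \qed

\textbf{Remarks.} By Theorems~\ref{thm:rate} and~\ref{thm:exp}, neither $K(\delta)$ nor $R(\delta)$ is Lipschitz in $\delta$ on any subinterval of $[1,2]$ for this smooth system.

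The obstruction is not specific to our two terminal conditions. Raise $\ell$ by $5$ near $z^*$, using a smooth bump supported away from the tori. For large $j$, Lemma~\ref{lem:run} shows that no state of $W_j$ can then be kept safe forever. Yet the two systems agree near every state that a safe trajectory from $W_j$ visits within $2N$ steps. A sound test that consults the model only along such predictions and near the origin must therefore reject $W_j$.

\section{Conclusion}
We have answered the question of \cite{HWMG} on the size of the predictive safe set for incrementally stabilizable systems with compact constraints. For $n\ge2$ and almost every joint level of the state and input constraints, the missing volume is $O(N^{-1/(n-1)})$, and this exponent is optimal. With a fixed terminal set that satisfies the interior condition, the limit is the set of states that can safely reach it. With the loop condition, the limit is the maximal safe invariant set, up to a null set.

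For $C^\infty$ dynamics with $n\ge4$, our results place the worst-case exponent between $1/(n-1)$ and $1/(n-2)$. Its exact value remains open, as does the question of whether smooth systems in dimensions two and three converge exponentially at almost every level.

\begin{thebibliography}{99}
\bibitem{WZ} K. P. Wabersich and M. N. Zeilinger, ``Predictive control barrier functions: Enhanced safety mechanisms for learning-based control,'' \emph{IEEE Trans. Autom. Control}, 68(5), 2023.
\bibitem{HWMG} J. Huang, H. Wang, K. Margellos and P. Goulart, ``Predictive control barrier functions: Bridging model predictive control and control barrier functions,'' arXiv:2502.08400, 2025.
\bibitem{CG} M. Cwikel and P.-O. Gutman, ``Convergence of an algorithm to find maximal state constraint sets for discrete-time linear dynamical systems with bounded controls and states,'' \emph{IEEE Trans. Autom. Control}, 31(5), 1986.
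\bibitem{LO} Z. Liu and N. Ozay, ``On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems,'' arXiv:2207.04726, 2022.
\bibitem{DN} T. Dokania and Y. K. Nakka, ``Maximal controlled invariant-MPC: Enhancing feasibility and reducing conservatism through terminal CBF constraint in safety-critical control,'' arXiv:2605.05575, 2026.
\bibitem{Tab} P. Tabuada, ``An approximate simulation approach to symbolic control,'' \emph{IEEE Trans. Autom. Control}, 53(6), 2008.
\bibitem{LL} Y. Li and J. Liu, ``Invariance control synthesis for switched nonlinear systems: An interval analysis approach,'' \emph{IEEE Trans. Autom. Control}, 63(7), 2018.
\bibitem{FT} L. Fagiano and A. R. Teel, ``Generalized terminal state constraint for model predictive control,'' \emph{Automatica}, 49(9), 2013.
\bibitem{KMA20} J. K\"ohler, M. A. M\"uller and F. Allg\"ower, ``A nonlinear tracking model predictive control scheme for dynamic target signals,'' \emph{Automatica}, 118, 2020.
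\bibitem{ALOT} T. Anevlavis, Z. Liu, N. Ozay and P. Tabuada, ``Controlled invariant sets: Implicit closed-form representations and applications,'' arXiv:2107.08566, 2021.
\bibitem{LM} J. Liu and E. Mallada, ``Recurrent control barrier functions: A path towards nonparametric safety verification,'' arXiv:2510.02127, 2025.
\bibitem{Moore} C. Moore, ``Generalized shifts: Unpredictability and undecidability in dynamical systems,'' \emph{Nonlinearity}, 4(2), 1991.
\bibitem{SS} H. T. Siegelmann and E. D. Sontag, ``On the computational power of neural nets,'' \emph{J. Comput. Syst. Sci.}, 50(1), 1995.
\bibitem{AB} E. Asarin and A. Bouajjani, ``Perturbed Turing machines and hybrid systems,'' in \emph{Proc. IEEE Symp. Logic in Computer Science}, 2001.
\bibitem{KMA18} J. K\"ohler, M. A. M\"uller and F. Allg\"ower, ``A novel constraint tightening approach for nonlinear robust model predictive control,'' in \emph{Proc. American Control Conference}, 2018.
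\end{thebibliography}

\end{document}
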